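\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{A Short Proof of the Lower Bound for\\ SGD with Random Reshuffling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Safran and Shamir showed that on strongly convex quadratic finite sums, SGD with random reshuffling and any constant step size can have expected error $\Omega(1/(nk)^2+1/(nk^3))$ after $k$ passes over $n$ functions. We give a short, self-contained proof of this theorem, using one univariate instance for all $k$ and all step sizes. Exchanging two consecutive steps shifts the iterate by an explicit amount, and this yields a single covariance estimate which controls both the bias and the variance of a pass. The proof works for every fixed condition number larger than $1$. At condition number exactly $1$ it gives the $1/(nk^3)$ term, and we show that the $1/(nk)^2$ term then fails.
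\end{abstract}

\section{Introduction}

This paper concerns the minimization of a strongly convex average
\[
F(x)~=~\frac1n\sum_{i=1}^n f_i(x)
\]
of convex quadratics by stochastic gradient descent (SGD) with \emph{random reshuffling}. The algorithm receives a starting point $x_0$ and a step size $\eta>0$, and runs for $k$ epochs. In each epoch it draws a uniformly random ordering of $f_1,\ldots,f_n$, independently of the past, and applies the updates $x:=x-\eta\nabla f_i(x)$ in that order. We write $x_t$ for the point reached after $t$ epochs.

The main theorem of Safran and Shamir \cite[Theorem 1]{ss20} says that however $\eta$ is tuned, the expected optimization error can be as large as $\Omega(1/(nk)^2+1/(nk^3))$. For sufficiently many epochs, this rate is attained up to logarithmic factors on quadratics \cite{rajput20,ahn20}, and more generally when $F$ has a Lipschitz Hessian \cite{li26}.

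The proof in \cite{ss20} goes through three propositions and six lemmas, after a reduction to even $n$. The $1/(nk^3)$ term comes from the variance of an epoch on one instance. It is estimated by a case analysis involving Taylor expansions and a numerical check for $n<78$. The $1/(nk)^2$ term needs the bias on a second instance. It is estimated by approximating random products by sums, under the restriction $\eta=O(1/n^2)$. To cover all step sizes, the two instances are placed in orthogonal coordinates of $\reals^2$.

The same authors later obtained the dependence on the condition number by a similar strategy in $\reals^3$ \cite{ss21}. These are the only earlier proofs for quadratics that we know of (see also the survey \cite{survey}). The larger $\Omega(1/(nk^2))$ lower bounds of \cite{rajput20,cha23} use non-quadratic functions, so they do not imply the theorem. Our contributions are the following:
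\begin{itemize}
\item In \secref{sec:main} we state the lower bound for a single instance on $\reals$, for $n$ of either parity. Its proof, in \secref{sec:proofmain}, has one lemma. It uses two symmetries of a random ordering (swapping entries and rotating the sequence) and the Cauchy--Schwarz inequality, and involves no expansions, error terms or numerical verification.
\item In \secref{sec:equal} we show that the $1/(nk)^2$ term requires a condition number larger than $1$. This determines how the assumptions of \cite{ss20} must be read (see Remark \ref{rem:cond}), and is not used in the proof of the lower bound.
\end{itemize}

Several ingredients come from earlier work. Our instance interpolates between the two instances of \cite{ss20}, and the affine recursion across epochs and the distinction between bias and variance are also taken from there. Coupling two orderings by a swap was used for upper bounds by Nagaraj, Jain and Netrapalli \cite{nagaraj19}, and the symmetrization in \eqref{eq:gap} is the standard one for exchangeable pairs \cite{stein86}. The role of commutators in shuffling is well known: see Yun, Sra and Jadbabaie \cite{yun21}, who also flip adjacent pairs, and Shaw and Whalley \cite{shaw25}. An analogue of \lemref{lem:epoch}(a) for $n=2$ appears in \cite[Proposition 3.10]{nguyen26}. What we add is \lemref{lem:epoch}(b) and its proof, in which a rotation identity lets the bias and the variance be read off from the same covariance.

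\section{Preliminaries}

We work with the function class of \cite{ss20}, but give the smoothness parameter its own symbol $L$.

\begin{assumption}\label{as}
$F=\frac1n\sum_{i=1}^n f_i$ is a $\lambda$-strongly convex function on $\reals$ with minimizer $x^*$, and $n>1$. Every $f_i$ has the form $f_i(x)=a_ix^2+b_ix$ with $0\le f_i''\le L$, and $|f_i'(x)|\le G$ whenever $|x-x^*|\le1$. The starting point satisfies $|x_0-x^*|\le 1$.
\end{assumption}

\begin{remark}[The Condition Number]\label{rem:cond}
As printed, Assumption 1 of \cite{ss20} takes $L=\lambda$. The proof there uses an instance with $L=\lambda$ when $k\le n$. For larger $k$, the proof of its Proposition 3 uses an instance with $L/\lambda=2$ and absorbs this factor into the constants. Some such slack is necessary, since by \thmref{thm:equal} below the $1/(nk)^2$ term is false when $L=\lambda$. The theorem of \cite{ss20} should therefore be read with $L=2\lambda$. To cover both conventions, we treat every $L\in[\lambda,2\lambda]$.
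\end{remark}

\section{SGD with Random Reshuffling}\label{sec:main}

We prove the lower bound in the following form.

\begin{theorem}\label{thm:main}
Let $n>1$, $G\ge4\lambda>0$ and $\epsilon\in[0,1]$. There are a function $F$ on $\reals$ and a point $x_0$ which satisfy Assumption \ref{as} with $L=(1+\epsilon)\lambda$, and for which every $k\ge1$ and every step size $\eta>0$ give
\[
\E\left[F(x_k)-\inf_xF(x)\right]~\ge~c\cdot\min\left\{\lambda~,~\frac{G^2}{\lambda}\left(\frac{\epsilon^2}{(nk)^2}+\frac{1}{nk^3}\right)\right\}~,
\]
with the universal constant $c=10^{-6}$.
\end{theorem}

Taking $\epsilon=1$ gives \cite[Theorem 1]{ss20} (which assumes $G\ge6\lambda$) for all $n$, $k$ and $\eta$, on the real line. Any other fixed $\epsilon>0$ gives the same rate. Taking $\epsilon=0$ gives that theorem with $L=\lambda$ exactly in the range $k\le n$, where $1/(nk^3)$ is the larger of the two terms.

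The idea of the proof is as follows. Each $f_i$ carries a label in $\{-1,0,1\}$, the direction in which it pushes the iterate away from the minimizer. Unless the step size is very large, postponing a larger label past a smaller one moves the outcome of the epoch to the right. Hence the outcome is positively correlated with the difference between the label sums in the second and first halves of the epoch, which forces it to have large variance. For the same reason, the outcome is negatively correlated with the label processed first. Rotating the ordering by one position shows that the bias is exactly $-\epsilon$ times this last covariance.

\section{An Upper Bound for Condition Number One}\label{sec:equal}

The next result shows that the first term in \thmref{thm:main} has to vanish at $\epsilon=0$.

\begin{theorem}\label{thm:equal}
Suppose Assumption \ref{as} holds with $L=\lambda$, and let $k\ge2$. With the step size $\eta=\frac{2\log k}{\lambda nk}$,
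\[
\E\left[F(x_k)-\inf_xF(x)\right]~\le~\frac{\lambda}{2k^4}+\frac{8G^2\log^4k}{\lambda k^3}~.
\]
\end{theorem}

For fixed $n,G,\lambda$ this is $o(1/k^2)$, so no lower bound of order $1/(nk)^2$ can hold for all $k$ when $L=\lambda$. The proof is in \secref{sec:proofequal}.

\section{Proofs}

\subsection{Proof of \thmref{thm:main}}\label{sec:proofmain}

Let $m=\lfloor n/2\rfloor$. Let the labels $s_1,\ldots,s_n$ consist of $m$ copies of $1$, $m$ copies of $-1$, and one $0$ if $n$ is odd. Take $x_0=1$ and
\[
f_i(x)~=~\frac{\lambda}{2}(1+\epsilon s_i)x^2-\frac G2s_ix~.
\]
The labels sum to zero, so $F(x)=\frac\lambda2x^2$. Moreover $0\le f_i''\le(1+\epsilon)\lambda$, and $|f_i'|\le2\lambda+G/2\le G$ on $[-1,1]$. Thus Assumption \ref{as} holds.

Put $\alpha=\eta\lambda$ and $g=G/(2\lambda)$. A step on a function with label $s$ is the affine map
\[
T_s(x)~=~\rho_sx+\alpha gs~,\qquad\text{where}\quad \rho_s=1-\alpha-\alpha\epsilon s~.
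\]
Let $\sigma=(\sigma_1,\ldots,\sigma_n)$ be a uniformly random ordering of the labels, listed \emph{from the last step of the epoch to the first}. One epoch is then the map
\[
T_{\sigma_1}\circ\cdots\circ T_{\sigma_n}(x)~=~Sx+X~.
\]
The slope $S=\prod_i\rho_{s_i}$ does not depend on the ordering, so only the offset $X=X(\sigma)$ is random. Hence $x_k=S^k+\sum_{t=0}^{k-1}S^tX_{k-t}$, where $X_1,\ldots,X_k$ are independent copies of $X$ (throughout, $0^0=1$). Writing $W=\sum_{t=0}^{k-1}S^t$, we get
\begin{equation}\label{eq:biasvar}
\E[x_k^2]~=~\left(S^k+W\,\E[X]\right)^2+\Var(X)\sum_{t=0}^{k-1}S^{2t}~.
\end{equation}
All that we need to know about $X$ is contained in the following lemma.

\begin{lemma}\label{lem:epoch}
\textnormal{(a)} For every $\alpha>0$, $\Var(X)\ge\alpha^4g^2/2$.

\noindent\textnormal{(b)} If $\alpha\le\frac12$, then $S\in[0,1]$, and with $\delta=g(1-S)^2/36$,
\[
\E[X]~\ge~\frac{\epsilon\delta}{n}\qquad\text{and}\qquad\Var(X)~\ge~\frac{\delta^2}{n}~.
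\]
\end{lemma}

We first deduce the theorem. Let $R=\frac{\epsilon^2}{(nk)^2}+\frac1{nk^3}$, and note that $R\le1$.
\begin{itemize}
\item If $\alpha>\frac12$, then \eqref{eq:biasvar} and part (a) give $\E[x_k^2]\ge\Var(X)\ge g^2/32\ge g^2R/32$.
\item If $\alpha\le\frac12$ and $S^k\ge\frac12$, then $\E[x_k^2]\ge\frac14$, because $W\,\E[X]\ge0$ by part (b).
\item If $\alpha\le\frac12$ and $S^k<\frac12$, then $(1-S)W=1-S^k>\frac12$ and $W\le k$, so
\[
\delta W~=~\frac{g\,((1-S)W)^2}{36\,W}~\ge~\frac{g}{144k}~.
\]
By Cauchy--Schwarz, $\sum_{t=0}^{k-1}S^{2t}\ge W^2/k$. Therefore \eqref{eq:biasvar} and part (b) give
\[
\E[x_k^2]~\ge~(\delta W)^2\left(\frac{\epsilon^2}{n^2}+\frac1{nk}\right)~\ge~\frac{g^2R}{144^2}~.
\]
\end{itemize}
In all cases $\E[F(x_k)]=\frac\lambda2\E[x_k^2]\ge\min\left\{\frac\lambda8,\frac{G^2R}{8\cdot144^2\lambda}\right\}$, which proves the theorem. \qed

\subsubsection{Proof of \lemref{lem:epoch}}

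Since $\sum_is_i=0$ and $\sum_is_i^2=2m$, we have $\E[\sigma_j]=0$, and for any two positions $i\ne j$,
\[
v~:=~\E[(\sigma_i-\sigma_j)^2]~=~\frac{1}{n(n-1)}\sum_{a,b=1}^n(s_a-s_b)^2~=~\frac{4m}{n-1}~\ge~2~.
\]

\paragraph{Swapping two steps.} For any labels $s,r$ and any $x$,
\[
T_s(T_r(x))-T_r(T_s(x))~=~\alpha g\left(s(1-\rho_r)-r(1-\rho_s)\right)~=~\alpha^2g\,(s-r)~.
\]
For $1\le j<n$, let $X^{(j)}$ be the value of $X$ after exchanging $\sigma_j$ and $\sigma_{j+1}$. The steps performed after these two multiply the resulting shift by their slopes, so
\begin{equation}\label{eq:swap}
X-X^{(j)}~=~\alpha^2g\,(\sigma_j-\sigma_{j+1})\prod_{i<j}\rho_{\sigma_i}~.
\end{equation}
As $X^{(1)}$ has the same distribution as $X$, we get $4\Var(X)\ge\E[(X-X^{(1)})^2]=\alpha^4g^2v$. This proves (a).

From now on let $\alpha\le\frac12$ and $q=1-2\alpha\ge0$. All slopes lie in $[q,1]$, so $S\in[q^n,1]$. Since $n\le3m$,
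\begin{equation}\label{eq:S}
1-S~\le~1-q^{3m}~\le~3(1-q^m)~.
\end{equation}
Let $\gamma_j=\E[X\sigma_j]$. Exchanging $\sigma_j$ and $\sigma_{j+1}$ preserves the distribution of $\sigma$ and negates $\sigma_j-\sigma_{j+1}$. Together with \eqref{eq:swap}, this gives
\begin{equation}\label{eq:gap}
\gamma_j-\gamma_{j+1}~=~\frac12\,\E\left[(X-X^{(j)})(\sigma_j-\sigma_{j+1})\right]~\ge~\frac v2\,\alpha^2g\,q^{j-1}~.
\end{equation}
In particular, $\gamma_1\ge\cdots\ge\gamma_n$. Telescoping \eqref{eq:gap} and then applying \eqref{eq:S}, we obtain the estimate from which both claims of (b) will follow:
\begin{equation}\label{eq:D}
D~:=~\sum_{j=1}^m(\gamma_j-\gamma_{j+m})~\ge~\frac v2\,\alpha^2g\sum_{j=1}^m\sum_{i=0}^{m-1}q^{j-1+i}~=~\frac{vg}{8}(1-q^m)^2~\ge~\frac v2\,\delta~.
\end{equation}

\paragraph{The variance.} Let $Z=\sum_{j=1}^m(\sigma_j-\sigma_{j+m})$, so that $\E[Z]=0$ and $\E[XZ]=D$. The $m$ summands of $Z$ are orthogonal, because exchanging $\sigma_j$ and $\sigma_{j+m}$ negates the $j$-th summand and fixes the others. Hence $\E[Z^2]=mv$, and by Cauchy--Schwarz and \eqref{eq:D},
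\[
\Var(X)~\ge~\frac{D^2}{mv}~\ge~\frac{v\,\delta^2}{4m}~=~\frac{\delta^2}{n-1}~\ge~\frac{\delta^2}{n}~.
\]

\paragraph{The bias.} Let $Y=X(\sigma_2,\ldots,\sigma_n,\sigma_1)$ be the offset for the rotated ordering. Evaluating $T_{\sigma_1}\circ T_{\sigma_2}\circ\cdots\circ T_{\sigma_n}\circ T_{\sigma_1}(0)$ in two ways gives $T_{\sigma_1}(Y)=S\,T_{\sigma_1}(0)+X$, that is,
\[
(1-\alpha-\alpha\epsilon\sigma_1)Y+\alpha g\sigma_1~=~S\alpha g\sigma_1+X~.
\]
The rotated ordering is uniform, so $(Y,\sigma_1)$ has the same distribution as $(X,\sigma_n)$. Taking expectations gives $(1-\alpha)\E[X]-\alpha\epsilon\gamma_n=\E[X]$, and so
\[
\E[X]~=~-\epsilon\gamma_n~.
\]
Finally, $\sum_j\gamma_j=\E[X\sum_j\sigma_j]=0$, and $\gamma_n$ is the smallest of the $\gamma_j$. By \eqref{eq:D} and $v\ge2$,
\[
-n\gamma_n~=~\sum_{j=1}^n(\gamma_j-\gamma_n)~\ge~\sum_{j=1}^m(\gamma_j-\gamma_{j+m})~=~D~\ge~\delta~.
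\]
Thus $\E[X]\ge\epsilon\delta/n$, which completes the proof of (b). \qed

\subsection{Proof of \thmref{thm:equal}}\label{sec:proofequal}

The numbers $f_i''$ are at most $\lambda$ and their average is at least $\lambda$, so all of them equal $\lambda$. Let $y=x-x^*$ and $d_i=-f_i'(x^*)$, so that $\sum_id_i=0$ and $|d_i|\le G$. Let $\alpha=\eta\lambda=\frac{2\log k}{nk}\in(0,1)$. An epoch in the order $\pi(1),\ldots,\pi(n)$ maps $y$ to $(1-\alpha)^ny+X$, where
\[
X~=~\eta\sum_{j=1}^nd_{\pi(j)}(1-\alpha)^{n-j}~=~\eta\sum_{j=1}^nd_{\pi(j)}\left((1-\alpha)^{n-j}-1\right)~.
\]
Here $\E[X]=0$, and Bernoulli's inequality gives $|X|\le\eta G\alpha n^2=\frac G\lambda(\alpha n)^2$. As the epochs are independent and $|y_0|\le1$,
\[
\E[y_k^2]~\le~(1-\alpha)^{2nk}+k\cdot\frac{G^2}{\lambda^2}(\alpha n)^4~\le~\frac1{k^4}+\frac{16G^2\log^4k}{\lambda^2k^3}~.
\]
Multiplying by $\lambda/2$ gives the claim. \qed

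\end{document}
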